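# Limits of analytic natural gradient updates for sparse Cholesky factors in Gaussian variational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient updates of a Cholesky factor are known in closed form for dense, block diagonal and hierarchical structures. We determine how far such updates extend. The inverse Fisher information is a polynomial in the factor and the reciprocals of its diagonal exactly when the sparsity pattern is transitive. We then consider well-conditioned log-concave posteriors whose dependence graph has degree at most $\Delta$. With $\Delta^t$ entries per column, up to a small fraction of the dimension, the best transitive pattern loses $t^{-1-\Theta(1/\log\Delta)}$ per variable relative to the best dense Gaussian, in the worst case and up to constant factors. Unrestricted patterns lose exponentially little in $t$, while decomposable precision structures can lose a constant. The upper bound is attained by a new random pattern, and the lower bound holds for every ordering of the variables.

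## 1 Introduction

Gaussian variational approximation (Opper and Archambeau, 2009) scales to high dimensions only if the covariance is structured. A common choice is a sparse Cholesky factor of the covariance or precision matrix (Tan and Nott, 2018). Any sparsity pattern can be trained with Euclidean gradients. Natural gradients (Amari, 1998) often converge faster, but each new pattern brings a new Fisher information to invert. Tan (2021) carried out this inversion analytically for dense factors, block diagonal factors, and the precision factor of a two-level hierarchical model. Lin et al. (2021) obtained structured updates from several matrix groups by using local coordinates. We ask which other patterns admit analytic updates, and how accurate the best of them can be.

The answer involves transitive directed acyclic graphs. These describe the lattice conditional independence models (Andersson et al., 1995), and they are the graphs whose matrices form a group (Améndola et al., 2021). The group property is also behind the updates of Lin et al. (2021).

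Earlier work on accuracy mostly concerns other classes of patterns. The optimal factor for a given pattern and Gaussian target is explicit (Kolotilina and Yeremin, 1993; Kaporin, 1994; Schäfer et al., 2021a), and Schäfer et al. (2021a,b) proved exponential accuracy for Green's functions of elliptic operators. Cao et al. (2023) observed that ancestor sets, which make up the transitive closure of a pattern, can grow almost linearly with the dimension under the maximin ordering. Pandolfi et al. (2024) gave an example and numerical evidence that exact Cholesky factors are dense for crossed random effects. We know of no earlier lower bound that separates transitive from unrestricted patterns over all orderings.

We first show that transitivity is necessary, as well as sufficient, for an analytic inverse Fisher information. We then find the cost of this restriction for strongly log-concave posteriors with bounded condition number and a dependence graph of degree at most $\Delta$. Table 1 summarizes the results. The structures of Tan (2021) can be improved upon without giving up analytic updates, but the worst-case error then decays only as a power of the logarithm of the number of entries per column.

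**Table 1.** Worst-case loss in the evidence lower bound per variable, relative to the best dense Gaussian, under (A1) and (A2) below. There are $m=\Delta^t$ off-diagonal entries per column, with $\Delta\le m\le c_0d$. Constants depend on the condition number. Lower bounds hold on the graphs of Section 5.

| Structure | Loss per variable | Result |
|---|---|---|
| Decomposable precision (block diagonal, hierarchical, banded) | $\Theta(1)$ | Proposition 1, Theorem 3 |
| Transitive (all analytic updates) | $t^{-1-\Theta(1/\log\Delta)}$, up to constant factors | Theorems 2 and 3 |
| Unrestricted | $O(e^{-ct})$ | Proposition 1 |

Section 2 sets up notation and Section 3 characterizes analytic updates. Section 4 constructs accurate transitive patterns, and Section 5 shows that their rate cannot be improved. Section 6 concludes. All proofs are in the supplement.

## 2 Sparse Gaussian variational approximation

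Let $\theta\in\mathbb R^d$ and $V(\theta)=-\log p(y,\theta)$. The evidence lower bound is $\mathcal L(q)=\mathrm E_q[h(\theta)]$, where $h=-V-\log q$.

A *pattern* $P$ consists of an ordering of the variables and a set of positions $(i,j)$, $i\ge j$, that includes the diagonal. Its *size* is the number of off-diagonal positions divided by $d$. It is *transitive* if $(i,k),(k,j)\in P$ implies $(i,j)\in P$.

Let $\mathcal Q_P$ contain all densities $\mathrm N(\mu,CC^\top)$ where $C$ is supported on $P$ and has a positive diagonal. The *gap* of $P$ is
$$
\mathcal E(P)=\sup_{q\text{ Gaussian}}\mathcal L(q)-\sup_{q\in\mathcal Q_P}\mathcal L(q).
$$
For a Gaussian posterior, this is the smallest Kullback-Leibler (KL) divergence $\mathrm{KL}\{q\,\|\,p(\cdot|y)\}$ over $\mathcal Q_P$. We use two assumptions.

**(A1)** $V$ is twice continuously differentiable and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$.

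**(A2)** There is a graph $\mathcal G$ with degrees at most $\Delta$, where $\Delta\ge3$, such that $\partial^2V/\partial\theta_i\partial\theta_j=0$ for all distinct nonadjacent $i,j$.

Distance in $\mathcal G$ is written $\operatorname{dist}(i,j)$, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Analytic natural gradient updates

To allow tied parameters as well as zeros, let $C$ range over the matrices with positive diagonal in a linear space $\mathcal A$ of lower triangular matrices. We assume that $\mathcal A$ contains all diagonal matrices, so that the family includes the mean-field approximation. The mean is orthogonal to $C$, so it suffices to study the Fisher information $F$ of $C$.

We call $F^{-1}$ *analytic* if its entries are polynomials in the entries of $C$ and in $1/C_{11},\dots,1/C_{dd}$. This covers every formula built from sums, products, transposes, fixed linear maps such as masks, and inverses of $C$ or its principal submatrices. In particular, it covers the Cholesky updates of Tan (2021).

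**Theorem 1.** *$F^{-1}$ is analytic if and only if $\mathcal A$ consists of all matrices supported on a transitive pattern $P$. In that case, if $G$ is the Euclidean gradient of $\mathcal L$ with respect to $C$, supported on $P$, the natural gradient is*
$$
C\bar{\bar H},\qquad H=C^\top G,
$$
*where $\bar{\bar H}$ is obtained from $H$ by zeroing the entries outside $P$ and halving the diagonal. The same statements hold for a factor $T$ of the precision matrix $TT^\top$.*

Dense, block diagonal and hierarchical patterns are all transitive, so one formula covers the three cases. The new part of Theorem 1 is necessity. Its proof, in the supplement S1, uses the fact that $\det F$ is a sum of squares. The smallest excluded pattern is a bidiagonal $3\times3$ factor $T$, for which the diagonal entry of $F^{-1}$ corresponding to $T_{21}$ is
$$
\frac{T_{21}^2}{2}+\frac{T_{22}^2T_{33}^2}{T_{32}^2+T_{33}^2}.
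$$

If $T$ is supported on a transitive pattern, so is $T^{-1}$. After reversing the order of the variables, $T^{-\top}$ is a covariance factor with a transitive pattern of the same size. Transitive precision and covariance factors therefore give the same families, and we work with $C$.

Banded precision factors are not transitive, but the covariances in their Fisher information can be found by recursion (Takahashi et al., 1973). To include such cases, we also consider *decomposable* Gaussians, whose precision matrix is supported on a chordal graph. Both sparse structures of Tan (2021) are decomposable.

## 4 Transitive patterns for sparse posteriors

### 4.1 Gap of a pattern

Let $A$ be positive definite and $j\in R\subseteq\{1,\dots,d\}$. Write $x_j^R$ for the vector $(A_{RR})^{-1}e_j$ padded with zeros, and $x_j^R(i)$ for its $i$th entry. For a pattern $P$, let $S_j=\{j,\dots,d\}$ and $R_j=\{i:(i,j)\in P\}$.

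The identity in Lemma 1 is the known optimal factor formula cited in Section 1. Lemma 2 transfers upper bounds to non-Gaussian posteriors through smoothness in the scale parameter, as in Domke (2020).

**Lemma 1.** *If the posterior is Gaussian with precision $A$ and $\alpha I\preceq A\preceq\kappa\alpha I$, then $\mathcal E(P)=\frac12\sum_j\log\{x_j^{S_j}(j)/x_j^{R_j}(j)\}$ and*
$$
\frac{\alpha^2}{2}\sum_j\sum_{i\in S_j\setminus R_j}x_j^{S_j}(i)^2\;\le\;\mathcal E(P)\;\le\;\frac\kappa2\sum_j\sum_{i\in S_j\setminus R_j}(Ax_j^{R_j})(i)^2 .
$$

**Lemma 2.** *Under (A1) and (A2), the best Gaussian approximation $q_*$ has a precision matrix supported on $\mathcal G$ and the diagonal, with eigenvalues in $[\alpha,\kappa\alpha]$. Moreover, $\mathcal E(P)\le\kappa\min_{q\in\mathcal Q_P}\mathrm{KL}(q\|q_*)$.*

The next result provides a benchmark. Part (i) is the exponential decay of Demko et al. (1984), and part (ii) uses a multicolor ordering, as do Schäfer et al. (2021b).

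**Proposition 1.** *Assume (A1) and (A2), and let $\ell\ge0$ be an integer.*

*(i) In any ordering, the positions with $\operatorname{dist}(i,j)\le\ell$ form a pattern of size at most $\Delta^\ell$. Every pattern containing them has $\mathcal E(P)\le\frac12\kappa^4d(1-1/\kappa)^{2\ell}$.*

*(ii) If $\mathcal G$ is a subgraph of the lattice $\mathbb Z^D$, a transitive pattern of size at most $(2^{D+1}\ell)^D$ satisfies this bound.*

### 4.2 Patterns from random labels

On a general graph, the transitive closure of the pattern in Proposition 1(i) can be very large. We instead build transitivity into the definition. Fix $t\ge1$, give each variable a label $u_i\in[0,t]$, order the variables by increasing label, and set
$$
P=\{(i,j):u_i-u_j\ge\operatorname{dist}(i,j)\}.\tag{1}
$$
The triangle inequality makes $P$ transitive, and each column is confined to a ball of radius $t$. A pair at distance $\ell$ is omitted only if its labels differ by less than $\ell$. The comparison of random labels with distances is borrowed from graph decomposition (Linial and Saks, 1993; Miller et al., 2013).

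Let $r=\lfloor\log t/(3\log\Delta)\rfloor$. We draw the labels uniformly from $[0,t]^d$, conditional on $|u_i-u_j|\ge r$ whenever $1\le\operatorname{dist}(i,j)\le r$. If $t<\Delta^3$, they are simply independent.

**Theorem 2.** *The pattern (1) is transitive and has at most $\Delta^t$ off-diagonal entries in each column. Under (A1) and (A2),*
$$
\mathrm E[\mathcal E(P)]\le6\kappa^6\,d\;t^{-1-1/(3\kappa\log\Delta)}.
$$

The pattern depends only on the graph, so it can be drawn before any optimization. Global variables, which violate (A2), can be listed first and given dense columns. These columns contribute nothing to the sums in Lemma 1, preserve transitivity, and each add at most one to the size.

Table 2 gives the resulting algorithm, using the first order gradient estimate of Tan (2021). With at most $m$ off-diagonal entries per column, an iteration costs $O(dm^2)$ operations and one evaluation of $\nabla V$.

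**Table 2.** Stochastic natural gradient algorithm for a sparse dependence graph.

> Draw the labels, form $P$ by (1), and initialize $\mu$ and $C$. At each iteration, with stepsize $\rho$:
> 1. Draw $z\sim\mathrm N(0,I_d)$ and set $\theta=\mu+Cz$.
> 2. Compute $G=\nabla h(\theta)z^\top$ and $H=C^\top G$ at the positions in $P$.
> 3. Update $\mu\leftarrow\mu+\rho\,CC^\top\nabla h(\theta)$ and $C\leftarrow C+\rho\,C\bar{\bar H}$.

## 5 Lower bound

Call a $\Delta$-regular graph on $d$ vertices *admissible* if its girth is at least $\frac23\log d/\log\Delta$ and all adjacency eigenvalues other than the largest have absolute value at most $2\sqrt{\Delta-1}$. There are infinitely many such graphs whenever $\Delta-1$ is a prime power, including $\Delta=3$ (Lubotzky et al., 1988; Morgenstern, 1994).

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ and, for each $\kappa>1$, constants $c_2,c_3>0$ with the following property. On every admissible graph with $\Delta\ge3$ and $\log d\ge c_1\log^2\Delta$, some Gaussian posterior satisfies (A1), (A2) and both statements below.*

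*(i) Let $m=\Delta^t$ with $\Delta\le m\le c_0d$. Every transitive pattern of size at most $m$, in any ordering, has*
$$
\mathcal E(P)\ge c_2\,d\;t^{-1-c_3/\log\Delta}.
$$

*(ii) Every Gaussian $q$ whose precision matrix is supported on a chordal graph with at most $c_0d^2$ edges has $\mathrm{KL}\{q\,\|\,p(\cdot|y)\}\ge c_2d$.*

The pattern may be chosen with full knowledge of the posterior. When $t\le\Delta$, Theorems 2 and 3 agree up to a constant factor, and the worst-case gap is
$$
\Theta\!\left(\frac{d\log\Delta}{\log m}\right).
$$
For larger $t$, they also differ in the constant multiplying $1/\log\Delta$ in the exponent.

The proof of (i), in the supplement S3, cuts part of the ordering into $O(t)$ blocks. If the gap is small, the pattern must retain most of the dependence between most pairs of blocks. The retained positions then expand from each block to the next, and transitivity forces a column to contain everything it can reach. Finding long chains that survive deletions is in the spirit of Erdős et al. (1975), but here the ordering is also chosen adversarially.

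### 5.1 An illustration using paired comparisons

Let $\theta_i\sim\mathrm N(0,1)$ independently, and observe $y_{ij}\sim\mathrm N(\theta_i-\theta_j,\sigma^2)$ for each edge of an admissible $3$-regular graph. Each item is compared with three others, and (A1) holds with $\kappa=1+6/\sigma^2$.

**Corollary 1.** *Fix $\sigma^2>0$. There is $c>0$, depending only on $\sigma^2$, such that the following hold in this model.*

*(i) Let $\varepsilon$ be sufficiently small, and $d$ sufficiently large given $\varepsilon$. KL divergence $\varepsilon d$ is attained by a pattern of size at most $\varepsilon^{-1/c}$, and by a transitive pattern of size at most $\exp\{1/(c\varepsilon)\}$. Every transitive pattern attaining it has size at least $\exp(\varepsilon^{-c})$, and every decomposable Gaussian attaining it needs more than $c_0d^2$ edges.*

*(ii) For large $d$, every transitive pattern of size at most $c_0d$ has $\mathcal E(P)\ge d/(\log d)^{1/c}$. In contrast, $\mathcal E(P)\le1/d$ for an unrestricted pattern of size $O(d^\eta)$, where $\eta=\log3/\log(1+\sigma^2/6)$.*

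For large $\sigma^2$, a nearly linear number of parameters thus gives a vanishing total error. Any family with analytic updates needs a constant fraction of all $d^2$ entries to do the same.

### 5.2 Other patterns and matrix groups

Theorem 3 also applies to two other notions of tractability.

**Proposition 2.** *(i) For any pattern $P$, the formula for column $j$ of the natural gradient depends on $C_{ii}$ whenever $(i,j)$ lies in the transitive closure of $P$. The same holds for a precision factor.*

*(ii) Suppose a connected matrix Lie group of dimension $(m+1)d$ contains the positive diagonal matrices. Then the densities $\mathrm N(\mu,BB^\top)$, with $B$ in the group, all lie in $\mathcal Q_P$ for one transitive pattern $P$ of size at most $m$.*

Taking the transitive closure can only reduce the gap. By (i), the bound in Theorem 3(i) therefore holds for any pattern whose exact column updates involve at most $m$ other columns on average, whatever their algebraic form. By (ii), it also holds for every family generated by such a group.

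## 6 Conclusion

Among linear Cholesky structures containing the mean-field family, analytic natural gradients exist exactly for transitive patterns. These go well beyond block diagonal and hierarchical structures. For well-conditioned log-concave posteriors of bounded degree, they reach any fixed error per variable with a number of entries per column that does not grow with $d$. On expanders, however, that number is exponentially larger than for unrestricted patterns.

We have not optimized the constants, and the lower bound is asymptotic. It concerns exact natural gradients in the original variables. It does not cover approximate inversion of the Fisher information, or changes of variables computed from the data, and it suggests looking to these when the dependence graph expands.

## References

Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Comput.* 10.

Améndola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5.

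Andersson, S. A., Madigan, D., Perlman, M. D. and Triggs, C. M. (1995). On the relation between conditional independence models determined by finite distributive lattices and by directed acyclic graphs. *J. Statist. Plann. Inference* 48.

Cao, J., Kang, M., Jimenez, F., Sang, H., Schäfer, F. and Katzfuss, M. (2023). Variational sparse inverse Cholesky approximation for latent Gaussian processes via double Kullback-Leibler minimization. *ICML*.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.

Erdős, P., Graham, R. L. and Szemerédi, E. (1975). On sparse graphs with dense long paths. *Comput. Math. Appl.* 1.

Gilbert, J. R., Rose, D. J. and Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5.

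Kaporin, I. E. (1994). New convergence results and preconditioning strategies for the conjugate gradient method. *Numer. Linear Algebra Appl.* 1.

Kolotilina, L. Yu. and Yeremin, A. Yu. (1993). Factorized sparse approximate inverse preconditionings I. *SIAM J. Matrix Anal. Appl.* 14.

Lin, W., Nielsen, F., Khan, M. E. and Schmidt, M. (2021). Tractable structured natural-gradient descent using local parameterizations. *ICML*.

Linial, N. and Saks, M. (1993). Low diameter graph decompositions. *Combinatorica* 13.

Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* 8.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. Math.* 182.

Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.

Morgenstern, M. (1994). Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory B* 62.

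Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Comput.* 21.

Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021a). Sparse Cholesky factorization by Kullback-Leibler minimization. *SIAM J. Sci. Comput.* 43.

Schäfer, F., Sullivan, T. J. and Owhadi, H. (2021b). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19.

Takahashi, K., Fagan, J. and Chen, M.-S. (1973). Formation of a sparse bus impedance matrix and its application to short circuit study. *Proc. 8th PICA Conference*.

Tan, L. S. L. (2021). Analytic natural gradient updates for Cholesky factor in Gaussian variational approximation. arXiv:2109.00375.

Tan, L. S. L. and Nott, D. J. (2018). Gaussian variational approximation with sparse precision matrices. *Statist. Comput.* 28.

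# Supplementary material

## S1 Analytic natural gradients

Let $E_{ij}$ denote the matrix units. On lower triangular matrices, define the inner product $[X,Y]=\operatorname{tr}(X^\top Y)+\sum_iX_{ii}Y_{ii}$. Perturb $C$ in direction $U\in\mathcal A$ and set $X=C^{-1}U$. The Fisher quadratic form of $\Sigma=CC^\top$ is
$$
\tfrac12\operatorname{tr}\{(\Sigma^{-1}\mathrm d\Sigma)^2\}=\tfrac12\|X+X^\top\|_F^2=[C^{-1}U,C^{-1}U].\tag{S1}
$$
The left side is unchanged when $\Sigma$ is replaced by $\Sigma^{-1}$. Hence the arguments in this section based on (S1) also apply to $T$.

### S1.1 Proof of Theorem 1

Suppose $\mathcal A$ is given by a transitive pattern. It is then closed under products and inverses, so $C\mathcal A=\mathcal A$. By (S1), the natural gradient is $CY$, where $Y\in\mathcal A$ satisfies $[Y,X]=\operatorname{tr}(G^\top CX)$ for all $X\in\mathcal A$. The right side equals $\operatorname{tr}(H^\top X)=[\bar{\bar H},X]$. Thus $Y=\bar{\bar H}$, and $F^{-1}$ is polynomial in $C$.

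Conversely, suppose $F^{-1}$ is analytic. Since $\mathcal A$ contains the diagonal matrices, it has coordinates $C_{11},\dots,C_{dd},v_1,\dots,v_k$, where $v$ describes the strictly lower part. Both $F$ and $F^{-1}$ have entries in the ring $\mathbb R[C_{11}^{\pm1},\dots,C_{dd}^{\pm1},v]$. Hence $\det F$ is a unit of this ring, and so is a constant times a monomial.

Let $J$ be the matrix of the map $U\mapsto C^{-1}U$ on $\mathcal A$, with images written in a fixed $[\cdot,\cdot]$-orthonormal basis of the lower triangular matrices. Then $F=J^\top J$. By the Cauchy-Binet formula, $\det F=\sum_Ip_I^2$, where the maximal minors $p_I$ of $J$ are real Laurent polynomials.

Order exponent vectors lexicographically, and let $a$ and $b$ be the largest and smallest exponents occurring in any $p_I$. The coefficients of $\det F$ at $2a$ and $2b$ are sums of squares that are not all zero. As $\det F$ has only one term, $a=b$. All $p_I$ are therefore constant multiples of one monomial.

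Maximal minors determine a column space, so $C^{-1}\mathcal A$ does not depend on $C$. Taking $C=I$ shows that it equals $\mathcal A$. Thus $C\mathcal A=\mathcal A$ for $C$ in an open subset of $\mathcal A$, and by linearity $\mathcal A$ is closed under multiplication. It contains $E_{ii}UE_{jj}=U_{ij}E_{ij}$ for each $U\in\mathcal A$, so it is spanned by matrix units. The identity $E_{ik}E_{kj}=E_{ij}$ gives transitivity. ∎

### S1.2 Proof of Proposition 2

(i) By (S1), $F$ is block diagonal with one block for each column. Block $j$ has the diagonal entry $\|C^{-1}e_j\|^2+C_{jj}^{-2}$. Let $j=i_0<\dots<i_k=i$ be a chain of positions in $P$. Set the entries along the chain to one and all other off-diagonal entries to zero. Then $|(C^{-1})_{ij}|=\prod_{l=0}^kC_{i_li_l}^{-1}$, which diverges as $C_{ii}\to0$. So block $j$, and hence its inverse, depends on $C_{ii}$.

(ii) The Lie algebra $\mathfrak g$ contains the diagonal matrices and is invariant under commutation with them. The $E_{ij}$ with $i\ne j$ are joint eigenvectors of this action with distinct nonzero weights. Hence $\mathfrak g$ is spanned by matrix units. For distinct $i,k,j$, the commutator of $E_{ik}$ and $E_{kj}$ is $E_{ij}$, so the positions of these units form a preorder. Thus $\mathfrak g$ is closed under multiplication, and it contains the group, which is generated by $\exp(\mathfrak g)$.

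Order the variables so that $\mathfrak g$ is block lower triangular, with the equivalence classes of the preorder as its full diagonal blocks. For $B$ in the group, choose a block diagonal orthogonal matrix $O$ such that $C=BO$ is lower triangular with a positive diagonal. Then $C\in\mathfrak g$ and $CC^\top=BB^\top$. The lower triangular positions of $\mathfrak g$ form the required pattern. ∎

## S2 Upper bounds

### S2.1 Proof of Lemma 1

The optimal mean is the posterior mean. Cramer's rule gives $\prod_jx_j^{S_j}(j)=1/\det A$. If $C_j$ is column $j$ of $C$, the KL divergence is therefore
$$
\tfrac12\sum_j\{C_j^\top AC_j-1-\log C_{jj}^2+\log x_j^{S_j}(j)\}.
$$
Given $C_{jj}$, the minimum of $C_j^\top AC_j$ over vectors supported on $R_j$ is $C_{jj}^2/x_j^{R_j}(j)$. Minimizing over $C_{jj}$ gives the identity.

Fix $j$ and write $S=S_j$, $R=R_j$ and $v=x_j^S-x_j^R$. Since $Ax_j^S=e_j$ on $S$ and $Ax_j^R=e_j$ on $R$, we have $v^\top Av=x_j^S(j)-x_j^R(j)$. Both terms on the right lie in $[1/(\kappa\alpha),1/\alpha]$, so
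$$
\alpha\,v^\top Av\le\log\{x_j^S(j)/x_j^R(j)\}\le\kappa\alpha\,v^\top Av .
$$
For the lower bound, use $v^\top Av\ge\alpha\|v\|^2$ and the fact that $v=x_j^S$ on $S\setminus R$. For the upper bound, use $v^\top Av\le\|(Av)_S\|^2/\alpha$. The vector $Av$ vanishes on $R$ and equals $-Ax_j^R$ on $S\setminus R$. ∎

### S2.2 Proof of Lemma 2

Under (A1), $-\mathcal L$ is strongly convex in $(\mu,C)$ and diverges at the boundary of its domain, so a maximizer $q_*=\mathrm N(\mu_*,A^{-1})$ exists. Stationarity gives $A=\mathrm E_{q_*}[\nabla^2V]$ (Opper and Archambeau, 2009), which proves the first claim.

Write $A^{-1}=C_*C_*^\top$ in the ordering of $P$. Let $q=\mathrm N(\mu_*,CC^\top)$ and $U=C_*^{-1}C$. By Stein's lemma,
$$
\mathrm E[\nabla V(\mu_*+C_*z)^\top(C-C_*)z]=\operatorname{tr}\{(C-C_*)^\top AC_*\}=\operatorname{tr}(U-I).
$$
Using $\nabla^2V\preceq\kappa\alpha I$ and $\|C_*\|^2\le1/\alpha$,
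$$
\mathcal L(q_*)-\mathcal L(q)\le\tfrac\kappa2\|U-I\|_F^2+\sum_j(U_{jj}-1-\log U_{jj}).
$$
Both terms are nonnegative, and with $\kappa$ replaced by one their sum is $\mathrm{KL}(q\|q_*)$. Minimizing over $C$ gives the result. ∎

### S2.3 Proof of Proposition 1

By Lemma 2, it suffices to treat a Gaussian posterior and multiply the bound by $\kappa$. Rescale so that $A$ has eigenvalues in $[1/\kappa,1]$, and let $\omega=1-1/\kappa$. In the series $x_j^R=\sum_{k\ge0}(I-A_{RR})^ke_j$, the $k$th term has norm at most $\omega^k$ and is supported within distance $k$ of $j$. Hence, for every $R\ni j$ and $\ell\ge1$,
$$
\sum_{i:\operatorname{dist}(i,j)\ge\ell}x_j^R(i)^2\le\kappa^2\omega^{2\ell},\qquad
\sum_{i:\operatorname{dist}(i,j)\ge\ell}(Ax_j^R)(i)^2\le\kappa^2\omega^{2\ell-2}.\tag{S2}
$$

(i) A ball of radius $\ell$ has at most $\sum_{k=1}^\ell\Delta(\Delta-1)^{k-1}\le\Delta^\ell$ vertices besides its center. Omitted positions are at distance at least $\ell+1$, so the bound follows from Lemma 1 and (S2).

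(ii) For $\ell=0$, take the diagonal pattern. Otherwise, tile $\mathbb Z^D$ by cubes of side $\ell$, and color each cube by the parities of its $D$ indices. Order the variables by color, and take the transitive closure of the pattern in (i). Each step of a chain stays in its cube or moves to a touching cube of strictly later color. There are at most $2^D-1$ moves, so a column meets at most $(2^{D+1})^D$ cubes. ∎

### S2.4 Proof of Theorem 2

Transitivity and the column bound were noted after (1). We use the same reduction and scaling as in S2.3.

The choice of $r$ gives $4r\Delta^r\le\Delta^{3r}\le t$. Given the other labels, the constraints exclude a set of values of $u_i$ of length at most $2r\Delta^r\le t/2$. Thus the conditioning event has positive probability, and the conditional density of $u_i$ given the other labels is at most $2/t$.

Index the variables by their vertices, so that $S_j=\{i:u_i\ge u_j\}$. Let $\operatorname{dist}(i,j)=\ell\ge1$. Then $i\in S_j\setminus R_j$ means $0\le u_i-u_j<\ell$. This is impossible if $\ell\le r$. Otherwise it has conditional probability at most $2\ell/t$.

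Define $\zeta_{ij}=(Ax_j^{R_j\setminus\{i\}})(i)$. This does not depend on $u_i$, and it vanishes if $i$ and $j$ lie in different components of $\mathcal G$. If $i\notin R_j$, then $\zeta_{ij}=(Ax_j^{R_j})(i)$. If $i\in R_j$, write $R'=R_j\setminus\{i\}$. Eliminating $R'$ from the equations for $x_j^{R_j}$ gives
$$
\zeta_{ij}=-\{A_{ii}-A_{iR'}(A_{R'R'})^{-1}A_{R'i}\}\,x_j^{R_j}(i).
$$
The factor in braces lies in $(0,1]$. By (S2), for all labels,
$$
\sum_{i:\operatorname{dist}(i,j)=\ell}\zeta_{ij}^2\le2\kappa^2\omega^{2\ell-2}.
$$
Now apply Lemmas 1 and 2, and condition the $(i,j)$ term on all labels except $u_i$:
$$
\mathrm E[\mathcal E(P)]\le\frac{\kappa^2d}{2}\sum_{\ell>r}\frac{2\ell}{t}\,2\kappa^2\omega^{2\ell-2}
\le\frac{2\kappa^4d\,\omega^r}{t}\sum_{\ell\ge1}\ell\omega^{\ell-1}=\frac{2\kappa^6d\,\omega^r}{t}.
$$
Finally, $\omega^r\le e^{-r/\kappa}\le e\,t^{-1/(3\kappa\log\Delta)}$ and $2e<6$. ∎

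## S3 Lower bounds

Throughout, $\mathcal G$ is admissible with girth $g$, $d\ge1000$, and the ordering of the variables is arbitrary. Let $M$ be the adjacency matrix divided by $\Delta$, and let $\nu=2\sqrt{\Delta-1}/\Delta<0.95$. Let $X$ contain the first $\lceil d/100\rceil$ variables and $Y$ the rest. Set $\delta=10^{-8}$. For a matrix $N$, write $N(B,B')=\sum_{j\in B}\sum_{i\in B'}N_{ij}$.

We need three intermediate results. The first shows that walks through late variables mix the early ones. The second converts such walks into entries of the exact Cholesky factor. The third shows that a small transitive pattern must omit many of them.

**Lemma S1.** *The largest eigenvalue $\vartheta$ of $M_{YY}$ is at least $0.988$. There is a set $Z\subseteq X$ with $|Z|\ge\delta d$ and the following property. For each integer $s\ge1$, let $N=\vartheta^{-s}M_{XY}(M_{YY})^sM_{YX}$ and $\epsilon=\Delta^{-s/30}$. Then, for all $B,B'\subseteq Z$,*
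$$
\frac{\delta|B||B'|}{d}-\epsilon\sqrt{|B||B'|}\le N(B,B')\le\frac{|B||B'|}{\delta d}+\epsilon\sqrt{|B||B'|}.\tag{S3}
$$

*Proof.* The Rayleigh quotient of the constant vector on $Y$ gives $\vartheta\ge1-|X|/|Y|\ge0.988$. By interlacing, the other eigenvalues of $M_{YY}$ lie in $[-\nu,\nu]$.

Let $\phi\ge0$ be a unit eigenvector for $\vartheta$, and let $a=(\mathbf 1^\top\phi)^2/d\le|Y|/d\le0.99$. Pad $\phi$ with zeros and split it into its components along and orthogonal to $\mathbf 1$. This gives $\vartheta\le a+\nu(1-a)$, so $1-\vartheta\ge0.05(1-a)$. It follows that $1-\vartheta\ge5\times10^{-4}$ and $a\ge0.76$.

Let $\psi=M_{XY}\phi\ge0$ and $b=10^{-4}$. We have $\|\psi\|\le1$. As the columns of $M$ sum to one,
$$
\mathbf 1^\top\psi=(1-\vartheta)\mathbf 1^\top\phi\ge4b\sqrt d .
$$
Entries below $b/\sqrt d$ contribute at most $b\sqrt d$ to this sum. Entries above $1/(b\sqrt d)$ contribute at most $b\sqrt d\,\|\psi\|^2\le b\sqrt d$. The set $Z$ of remaining indices therefore has at least $2b^2d$ elements. For $i,j\in Z$, we have $\delta/d\le\psi_i\psi_j\le1/(\delta d)$.

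Finally, $\|N-\psi\psi^\top\|\le(\nu/\vartheta)^s\le\epsilon$. The last inequality holds because $\nu\Delta^{1/30}$ is below $0.988$ at $\Delta=3$ and decreases in $\Delta$. This proves (S3). ∎

**Lemma S2.** *Let $A=I-W$, where $W$ is symmetric with entries $\pm\gamma$ on the edges of $\mathcal G$ and zeros elsewhere, $\gamma>0$ and $\|W\|\le\tau<1$. Let $r=s+2$ and suppose that*
$$
g>2r,\qquad 2\tau^{g-r}\le(1-\tau)\gamma^r.\tag{S4}
$$
*Then $x_j^{S_j}(i)^2\ge\frac14(0.98\gamma^2\Delta)^rN_{ij}$ for all $i>j$ in $X$.*

*Proof.* The number of walks of length $r$ from $j$ to $i$ with all interior vertices in $Y$ is $w=\Delta^r\vartheta^sN_{ij}$. These walks lie in $S_j$. We may assume $w\ge1$, and we fix one of them.

The entry $x_j^{S_j}(i)=\sum_k\{(W_{S_jS_j})^k\}_{ij}$ is a signed sum over walks in $S_j$. Any walk from $j$ to $i$ of length less than $g-r$ forms, with the fixed walk, a closed walk of length less than $g$. The edges of this closed walk form a tree, so each is traversed an even number of times. The two walks therefore have the same sign.

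Longer walks contribute at most $\tau^{g-r}/(1-\tau)\le\gamma^r/2$ in absolute value. Hence $|x_j^{S_j}(i)|\ge\gamma^r(w-\frac12)\ge\gamma^r\sqrt w/2$. Squaring and using $\vartheta^s\ge0.98^r$ gives the claim. ∎

**Lemma S3.** *Let $N$ be symmetric and nonnegative, and satisfy (S3) on a set $Z$ with $|Z|\ge\delta d$. Let $k$ be a positive integer such that $d\ge4k/\delta$ and $\Gamma=\{\delta^2/(128k\epsilon)\}^2>1$. If a transitive pattern $P$ satisfies*
$$
\sum_{i,j\in Z,\ i>j,\ (i,j)\notin P}N_{ij}\le\frac{\delta^3d}{1024k},\tag{S5}
$$
*then its size is at least $\min(\delta^4d/2048,\ \delta\Gamma^k/16)$.*

*Proof.* Let $n=\lfloor\delta d/(4k)\rfloor\ge\delta d/(8k)$ and $\beta=\delta n/(16d)$. Then $\beta\ge\epsilon\sqrt\Gamma>\epsilon$, and the right side of (S5) is at most $k\beta n$.

*Selecting blocks.* Divide the first $4kn$ elements of $Z$ into $4k$ consecutive blocks of size $n$. Call a pair of blocks bad if the positions between them that are outside $P$ have total $N$-weight exceeding $\beta n$. There are at most $k$ bad pairs. After discarding one block from each, we can keep blocks $I_1<\dots<I_{3k}$ with no bad pair among them.

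*Pruning.* Set $J_{3k}=I_{3k}$. For $a<3k$, define
$$
J_a=\Big\{j\in I_a:\sum_{i\in J_{a+1},\,(i,j)\in P}N_{ij}\ge2\beta\Big\}.
$$
We show that $|J_a|\ge n/2$ by backward induction. Suppose that $|J_{a+1}|\ge n/2$ but $B=I_a\setminus J_a$ has more than $n/2$ elements. Then (S3) gives $N(B,J_{a+1})\ge4\beta n-\epsilon n>3\beta n$. However, positions in $P$ contribute at most $2\beta n$ to this sum, and positions outside $P$ contribute at most $\beta n$. This is a contradiction.

*Expansion.* Let $B\subseteq J_a$ be nonempty, with $a<3k$. Let $B'$ contain those $i\in J_{a+1}$ with $(i,j)\in P$ for some $j\in B$. By (S3),
$$
2\beta|B|\le N(B,B')\le\frac{|B||B'|}{\delta d}+\epsilon\sqrt{|B||B'|}.
$$
If $|B'|<\delta^2n/16$, the first term on the right is at most $\beta|B|$, and so $|B'|\ge(\beta/\epsilon)^2|B|$. In either case,
$$
|B'|\ge\min(\delta^2n/16,\ \Gamma|B|).
$$

*Counting.* Start from $B=\{j\}$, where $j\in J_a$ and $a\le k$, and iterate. By transitivity, column $j$ of $P$ has at least $\min(\delta^2n/16,\Gamma^k)$ positions in each of $I_{2k+1},\dots,I_{3k}$. There are at least $kn/2$ such columns. Since $kn\ge\delta d/8$, the number of off-diagonal positions is at least
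$$
\min\Big\{\frac{\delta^2(kn)^2}{32},\ \frac{kn\Gamma^k}{2}\Big\}\ge d\min\Big(\frac{\delta^4d}{2048},\ \frac{\delta\Gamma^k}{16}\Big).\qquad∎
$$

### S3.1 Proof of Theorem 3

We first bound the error for any Gaussian posterior with precision $A=I-W$ as in Lemma S2, and then choose $W$. Set $c_0=\delta^4/4096$.

*Transitive patterns.* Let $k=\lceil t\rceil\le2t$. As $t\le\log d$, the condition $d\ge4k/\delta$ holds once $d$ exceeds an absolute constant. Let $s$ be the smallest integer with $\epsilon=\Delta^{-s/30}\le\delta^3/(1024k\Delta)$. For an absolute constant $c_4$,
$$
r=s+2\le c_4(1+\log t/\log\Delta).\tag{S6}
$$
Also $\Gamma\ge64\Delta^2/\delta^2$, so $\delta\Gamma^k/16>\Delta^t=m$. Since $m\le c_0d<\delta^4d/2048$, Lemma S3 shows that (S5) fails for every transitive pattern of size at most $m$. Provided that (S4) holds, Lemma S2 and the lower bound in Lemma 1 now give
$$
\mathcal E(P)\ge\frac{(1-\tau)^2}{8}\,(0.98\gamma^2\Delta)^r\,\frac{\delta^3d}{2048\,t}.\tag{S7}
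$$

*Decomposable Gaussians.* Every chordal graph on $d$ vertices has a clique whose removal leaves components with at most $d/2$ vertices (Gilbert et al., 1984). Let $K$ be such a clique for the graph of $q$. Then $|K|\le1+\sqrt{2c_0}\,d\le d/250$. Choose a union $B$ of components with $d/4\le|B|\le3d/4$, and let $B'$ be the union of the remaining components.

The eigenvalue bound shows that at least $(1-\nu)\Delta|B|(d-|B|)/d\ge0.009\Delta d$ edges of $\mathcal G$ leave $B$. At most $\Delta d/250$ of them end in $K$. Hence $\|A_{BB'}\|_F^2\ge\gamma^2\Delta d/200$.

Under $q$, the blocks $\theta_B$ and $\theta_{B'}$ are independent given $\theta_K$. Let $Q=(A_{BB})^{-1/2}A_{BB'}(A_{B'B'})^{-1/2}$. Apply the chain rule for KL divergence, and then the identity in Lemma 1 to the conditional posterior with a two-block diagonal pattern. This gives
$$
\mathrm{KL}\{q\,\|\,p(\cdot|y)\}\ge-\tfrac12\log\det(I-QQ^\top)\ge\tfrac12\|Q\|_F^2\ge\frac{\gamma^2\Delta d}{1600},\tag{S8}
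$$
where the last step uses $\|A\|\le2$.

*Choice of posterior.* Marcus et al. (2015) proved that the edges of any graph can be signed so that the largest eigenvalue of the signed adjacency matrix is at most the spectral radius of the universal cover. For a bipartite graph with degrees at most $\Delta$, the spectrum is symmetric, so the norm is at most $2\sqrt{\Delta-1}$.

Orient the edges of $\mathcal G$ arbitrarily, and apply this result to the bipartite graph joining tails to heads. We obtain a signed biadjacency matrix $L$ with $\|L\|\le2\sqrt\Delta$. Set
$$
\tau=\min\Big(\frac13,\frac{\kappa-1}{\kappa+1}\Big),\qquad\gamma=\frac{\tau}{4\sqrt\Delta},\qquad W=\gamma(L+L^\top).
$$
Then $\|W\|\le\tau$, so the Gaussian with precision $I-W$ satisfies (A1) and (A2). It does not depend on $m$, $P$ or the ordering.

As $\tau\le1/3$, condition (S4) follows from $3^{g-2r}\ge3(4\sqrt\Delta)^r$. By (S6), this holds if $g\ge c_5(\log\Delta+\log t)$ for an absolute constant $c_5$. Let $\xi=\log d/\log\Delta$. We have $g\ge2\xi/3$, $t\le\xi$ and $\xi\ge c_1\log\Delta$. So (S4), and the earlier requirements on $d$, hold when $c_1$ is a sufficiently large absolute constant.

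Finally, $\gamma^2\Delta=\tau^2/16$ depends only on $\kappa$. Substituting (S6) into (S7) proves (i), and (S8) proves (ii). ∎

### S3.2 Proof of Corollary 1

The posterior precision is a multiple of $I-W$, where $W$ is $\gamma=1/(\sigma^2+3)$ times the adjacency matrix. The multiple does not affect any gap, and $\|W\|=\tau=3\gamma<1$. By (S6), $r=O(\log\log d)$, while $g$ is at least of order $\log d$. Hence (S4) holds for large $d$, uniformly in $3\le m\le c_0d$.

By (S6) and (S7), every transitive pattern of size at most $m$ in this range has
$$
\mathcal E(P)\ge a\,d\,(\log m)^{-b},
$$
where $a,b>0$ depend only on $\sigma^2$. This gives both lower bounds for transitive patterns, and (S8) gives the bound for decomposable Gaussians.

For the upper bounds in (i), take $\ell=O\{\log(1/\varepsilon)\}$ in Proposition 1 and $t=6\kappa^6/\varepsilon$ in Theorem 2. For (ii), note that $1-1/\kappa=1/(1+\sigma^2/6)$. Taking $\ell=\lceil\log(\kappa^2d)/\log(1+\sigma^2/6)\rceil$ in Proposition 1 gives $\mathcal E(P)\le1/d$ with size at most $3(\kappa^2d)^\eta$. ∎
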